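# Limits of Covariance Estimation from High Frequency Data in the Presence of Jumps and Innovation-Dependent Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Kalman methods estimate the diffusion covariance of asset returns from noisy, asynchronous prices with jumps. They have been tested on data in which large price moves are more likely to be traded. We determine what any method can achieve in such a market when the jump law and the trading rule are both unknown. Our model has i.i.d. periods, a fixed number of assets, and jumps that are independent across assets and have probability below $1/2$. The parameters and jump variances are bounded, and the trading frequency is bounded below.

Suppose that a move of size at least $x_j$ goes untraded with probability at most $e^{-j}$. We prove that the covariance is identified over this class if and only if $\sum_j 1/x_j=\infty$. Under two growth conditions on $x_j$ we find the minimax error from $T$ periods up to constant factors. For logistic tails it is $(\log\log T)^{-2}$. For a single asset we also construct models with different variances and identical data laws, arbitrarily close to the jump prior and trading rule of Ho and Xin.

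## 1 Introduction

The minimum variance portfolio has weights $w_\Gamma=\Gamma^{-1}\mathbf 1/(\mathbf 1^\top\Gamma^{-1}\mathbf 1)$, where $\Gamma$ is the return covariance, so it can be no better than the estimate of $\Gamma$ behind it. High frequency prices supply many returns for this estimate, but they are noisy, asynchronous and subject to jumps. The Kalman-EM method of [2] handles the first two difficulties. Ho and Xin [1] add sparse jump models to handle the third.

The simulations in [1] have a further feature, which the likelihood there leaves out. A price whose centered innovation is $x$ is observed with probability

$$p_{\rm HX}(x)=\frac{|x|}{|x|+\nu}.\tag{1}$$

Ho and Xin also adopt the convention, which they regard as mild, that an asset jumps only when it is observed. They propose other jump models as future work. We ask how much of their convention is needed, and what accuracy is possible, when neither the jump law nor the trading rule is specified.

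The effect of an unknown jump law alone is well understood. If a fixed fraction of $T$ normal observations receive arbitrary shifts, the minimax error for the variance has order $1/\log T$ [3, 4]. Related lower bounds appear in [5, 6, 7]. These arguments hide some variance by matching characteristic functions on a growing interval, an idea that we also use. The hidden amount tends to zero as the sample grows.

For endogenous trade times, central limit theorems under infill asymptotics are proved in [8, 9, 10]. Of these, [10] is closest to our setting. It allows noise and jumps, but it estimates the total quadratic covariation and restricts how trade times depend on jumps. In the missing data literature, [11] shows that a normal mean remains consistently estimable when the observation probability is unknown but bounded below. We know of no earlier identification criterion or minimax rate for the combined problem studied here.

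In this paper we show that the combination is much harder than either part. The sampling interval is fixed and $T\to\infty$. Let $x_j$ be a move size beyond which the chance of no trade is at most $e^{-j}$. For the classes of Section 2 we prove the following.

1. $\Gamma$ is identified if and only if $\sum_j1/x_j=\infty$. This remains true if every asset trades with probability at least $0.99$ whatever its innovation.
2. Under the growth conditions (G1) and (G2), the minimax error has order $\Lambda(n_T)^{-2}$. Here $\Lambda(n)=2+\sum_{j\le n}1/x_j$, and $n_T$ is the largest $n$ with $\Lambda(n)^n\le T$.
3. For one asset, if the convention on jumps is dropped, identification fails arbitrarily close to rule (1) and the jump prior of [1]. It fails even among smooth trading rules that increase with $|x|$.

We also show that the convention of [1] restores identification. So does a correlated second asset, when the trade probability is positive and responds only to the asset's own innovation. Our negative results use unknown heavy-tailed jumps, so they do not contradict the simulations in [1].

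The main observation is that an untraded move is seen only after a traded move has been added to it. The traded move therefore acts as noise, and the trading rule can make that noise band-limited. Recovering the missing frequencies is a problem of quasi-analytic continuation. Analytic continuation has a similar role in deconvolution [12, 13, 14]. Our tools are Beurling's gap theorem [15], products of sinc functions as in [16], and a stepwise continuation argument in the spirit of [17].

Section 2 sets up the model. Section 3 constructs indistinguishable models, and Section 4 gives an estimator. The main theorems are in Section 5, and Section 6 concludes. The longer proofs are in the appendices.

## 2 High Frequency Return and Trade Modeling

For $N$ assets, let $X(0)=0$ and

$$X(t)=X(t-1)+\Delta(t),\qquad \Delta(t)=D+V(t)+J(t),\qquad Y(t)=X(t)+W(t).$$

Let $O_i(t)\in\{0,1\}$ indicate a trade in asset $i$. The data are $O(1),\dots,O(T)$ and those $Y_i(t)$, $t\le T$, for which $O_i(t)=1$. We assume:

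- $V(t)\sim\mathcal N(0,\Gamma)$ and $J_i(t)\sim\pi_i$, with $V(t),J_1(t),\dots,J_N(t)$ independent.
- The triples $(V(t),J(t),O(t))$ are i.i.d. in $t$. Within a period, $O$ may depend on $(V,J)$ in an unknown way.
- The $W_i(t)\sim\mathcal N(0,\sigma_{o,i}^2)$ are independent of each other and of everything else.

The *trade curve* of asset $i$ is $p_i(x)=\Pr(O_i=1\mid\Delta_i-D_i=x)$. Its trading frequency is $\bar p_i=\Pr(O_i=1)$.

### 2.1 Parameter Classes

Fix $N\ge1$, $M>1$, $\zeta\in(1/2,1)$, $p_*\in(0,1)$ and thresholds $0<x_1\le x_2\le\cdots$. The class $\Theta$ consists of all models such that, for every $i$ and $j$:

- **(A1)** $M^{-1}I\preceq\Gamma\preceq MI$, $|D_i|\le M$ and $0\le\sigma_{o,i}^2\le M$.
- **(A2)** $\pi_i(\{0\})\ge\zeta$ and $\int x^2\,d\pi_i\le M$.
- **(A3)** $\bar p_i\ge p_*$.
- **(A4)** $\Pr(O_i=0,\ |\Delta_i-D_i|\ge x_j)\le e^{-j}$.

The subclass $\Theta_0$ imposes pointwise forms of the last two conditions: $p_i(x)\ge p_*$ for all $x$, and $1-p_i(x)\le e^{-j}$ for $|x|\ge x_j$. We prove upper bounds over $\Theta$ and lower bounds over $\Theta_0$. We call $\Gamma$ *identified* over a class if any two members with the same data law for every $T$ have the same $\Gamma$.

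For rates we use two growth conditions:

- **(G1)** $x_j^2\ge 50Mj$ for all large $j$.
- **(G2)** $x_{2j}\le Kx_j$ for some $K$ and all $j$.

Define

$$\Lambda(n)=2+\sum_{j\le n}\frac1{x_j},\qquad n_T=\max\{n\ge0:\Lambda(n)^n\le T\},\qquad \Omega_T=\Lambda(n_T).$$

If $\sum_j1/x_j<\infty$, then $\Omega_T$ is bounded, and (G1) holds because $j/x_j\to0$. Otherwise $\Omega_T\to\infty$.

We write $\varphi_s$ for the $\mathcal N(0,s)$ density, $\delta_0$ for the point mass at zero, $\langle x\rangle=(1+x^2)^{1/2}$ and $\mathcal F\mu(\omega)=\int e^{\mathrm i\omega x}d\mu(x)$. An integrable function has *bandwidth* $a$ if its transform vanishes outside $[-a,a]$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on the class.

### 2.2 Traded and Untraded Innovations

For one asset with variance $\gamma$, the centered innovation has density $f=\varphi_\gamma*\pi$. We call $b=pf$ its *traded part* and $u=f-b$ its *untraded part*.

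**Lemma 1.** *Suppose two single-asset models have centered innovation densities $f^-$ and $f^+$. Suppose they share the drift, the noise variance and the traded part $b$, with $\bar p=\int b>0$. Then the total variation distance between their data laws is at most $T\bar p^{-2}\|(f^--f^+)*b\|_1$.*

*Proof.* For each trade, record the time since the previous trade (or since time $0$) and the sum of the centered innovations in that interval. These pairs are i.i.d., with density $(u^{*k}*b)(x)$ at $(k+1,x)$, $k\ge0$. The data are a fixed function of the first $T$ pairs and the independent noise.

Both untraded parts have mass $1-\bar p$, and $u^--u^+=f^--f^+$. Telescoping gives

$$\|((u^-)^{*k}-(u^+)^{*k})*b\|_1\le k(1-\bar p)^{k-1}\|(f^--f^+)*b\|_1 .$$

Sum over $k$ and then over the $T$ pairs. ∎

## 3 Construction of Indistinguishable Models

Our constructions move an amount $\tau$ of variance from the diffusion into the jump law. Let $\pi^+=z\delta_0+S$ be a probability law, with $z\ge0$ and $S\ge0$. Let $G$ be a finite signed measure with $G(\mathbb R)=0$, and put

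$$\pi^-=z\delta_0+\varphi_\tau*S+\frac z2\int_0^\tau\varphi_s*G\,ds,\qquad f^-=\varphi_\gamma*\pi^-,\qquad f^+=\varphi_{\gamma+\tau}*\pi^+ .\tag{2}$$

Then $\pi^-$ has total mass one. Since $\partial_s\varphi_s=\varphi_s''/2$,

$$f^--f^+=\frac z2\int_\gamma^{\gamma+\tau}(\varphi_s*G-\varphi_s'')\,ds,\qquad \|(f^--f^+)*b\|_1\le\tau\|G*b-b''\|_1\tag{3}$$

for every $b$ of finite bandwidth. By Lemma 1, the transfer is invisible if convolution with $G$ acts on the traded part as a second derivative.

### 3.1 An Example with Monotone Trade Curves

In [1] each jump is normal with its own inverse gamma variance. The marginal jump size, or slab, therefore has a Student $t$ law.

**Theorem 2.** *Let $N=1$, let $q$ be a centered Student $t$ density, and let $\gamma_0,\nu,\eta>0$. Fix any drift and noise variance. There are $\tau_0\in(0,\gamma_0)$, densities $q_\tau$ and trade curves $p_\tau$, for $0\le\tau\le\tau_0$, such that:*

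1. *$q_0=q$, $\ \sup|q_\tau/q-1|\le\eta$ and $\sup|p_\tau-p_{\rm HX}|\le\eta$.*
2. *Each $p_\tau$ is smooth, even and strictly increasing in $|x|$, with limit $1$.*
3. *The models with variance $\gamma_0-\tau$, jump law $\zeta\delta_0+(1-\zeta)q_\tau$ and trade curve $p_\tau$ all have the same data law, for every $T$.*

The proof is in Appendix A.

### 3.2 General Thresholds

To respect given thresholds, $G$ must have light tails. Assume (G1) and put

$$y_j=\min(x_j,j^2),\qquad \ell(x)=\#\{j:y_j\le|x|\},\qquad \|G\|_\ell=\int e^{2\ell(2x)}\,d|G|(x).$$

**Lemma 3.** *Let $a\ge1$ and $n\in\{3,4,\dots\}\cup\{\infty\}$, and suppose $\lambda=\sum_{j\le n}1/y_j<\infty$. There is a signed measure $G$ with $G(\mathbb R)=0$ and $\|G\|_\ell\le C(a+\lambda)^2$ such that, for every $b$ of bandwidth $a$,*

$$G*b=b''\quad\text{if }n=\infty,\qquad \|G*b-b''\|_1\le\|G\|_\ell\,(a/\lambda)^n\|b\|_1\quad\text{if }n<\infty .$$

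**Lemma 4.** *There are $a\ge1$ and $c_0\in(0,1)$ with the following property. Let $G(\mathbb R)=0$ and $0<\tau\le c_0/(1+\|G\|_\ell)$. Then there are jump laws $\pi^\pm$, related by (2) and satisfying (A2), and a function $\psi\ge0$ of bandwidth $a$, such that for every $\gamma\in[1/M,M]$ the function $b=\varphi_{\gamma+\tau}*\psi$ satisfies*

$$0\le f^\pm-b\le(1-p_*)\,e^{-\ell}\,b .\tag{4}$$

These lemmas are proved in Appendices B and C. Since $\ell(x)\ge j$ for $|x|\ge x_j$, inequality (4) shows that both curves $b/f^\pm$ meet the requirements of $\Theta_0$.

**Proposition 5.** *Assume (G1), and let $M^{-1}I\preceq\Gamma\prec MI$. For all large $T$ there are two members of $\Theta_0$ with covariances $\Gamma$ and $\Gamma+\tau e_1e_1^\top$ whose data laws are within $C/T$ in total variation. Here $c\Omega_T^{-2}\le\tau\le1$, and $c$ may depend on $\Gamma$. If $\sum_j1/x_j<\infty$, the two members can be chosen independently of $T$ and with identical data laws.*

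*Proof.* Take $n=\infty$ if the series converges and $n=4(n_T+1)$ otherwise. Take $a$ from Lemma 4 and $G$ from Lemma 3. Put $\tau=c_1(a+\lambda)^{-2}$, with $c_1$ small enough that Lemma 4 applies and $\Gamma+\tau e_1e_1^\top\preceq MI$.

Let $s=1/(\Gamma^{-1})_{11}\in[1/M,M]$, so that $\Gamma-se_1e_1^\top\succeq0$. Generate a centered innovation and a trade indicator $(\xi,O_1)$ from either single-asset model of Lemma 4, with $\gamma=s$. Set

$$\Delta=\xi e_1+V^\circ,\qquad V^\circ\sim\mathcal N(0,\Gamma-se_1e_1^\top)\ \text{ independent of }(\xi,O_1).$$

The other assets always trade and never jump. The two models use the same noise variances.

The traded and untraded parts of $\Delta_1$ are those of $\xi$ convolved with $\mathcal N(0,\Gamma_{11}-s)$. They are therefore the parts given by Lemma 4 at $\gamma=\Gamma_{11}$, and both models lie in $\Theta_0$. The data are a function of the pairs in the proof of Lemma 1, formed from $(\xi,O_1)$, and of the independent sequences $V^\circ$ and $W$. By that proof and (3), the total variation distance is at most

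$$Tp_*^{-2}\,\tau\|G*b-b''\|_1 .$$

If $n=\infty$, this is zero and $\tau$ is a positive constant.

Otherwise $\Lambda(n)-2\le\lambda\le\Lambda(n)\le8\Omega_T$, because $n\le8n_T$ and $1/x_j$ is nonincreasing. Hence $\tau\ge c\Omega_T^{-2}$. For large $T$ we also have $\lambda/a\ge\Lambda(n_T+1)^{1/2}$, so

$$(a/\lambda)^n\le\Lambda(n_T+1)^{-2(n_T+1)}\le T^{-2}.$$

Since $\tau\|G\|_\ell\le1$, Lemma 3 bounds the distance by $p_*^{-2}/T$. ∎

*Remark.* In this construction, trading in asset 1 responds to the idiosyncratic part $\xi$ of its move. If asset 1 is uncorrelated with the others, then $\xi=\Delta_1$, so trading responds to its own innovation as in (1).

## 4 Minimum Distance Approach to Estimation of $\Gamma$

### 4.1 Observable Transforms

Fix an asset and suppress its index. Write $\gamma$ for its diffusion variance, and put

$$B(\omega)=\mathbb E[Oe^{\mathrm i\omega\Delta}],\qquad U(\omega)=\mathbb E[(1-O)e^{\mathrm i\omega\Delta}],\qquad \phi=B+U.$$

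By (A2),

$$(2\zeta-1)e^{-\gamma\omega^2/2}\le|\phi(\omega)|\le e^{-\gamma\omega^2/2}.\tag{5}$$

The following expectations involve only observed quantities. Independence across periods gives their values:

$$\begin{aligned}
A_1(\omega)&=\mathbb E[O(1)O(2)e^{\mathrm i\omega(Y(2)-Y(1))}]=\bar p\,e^{-\sigma_o^2\omega^2}B(\omega),\\
A_2(\omega)&=\mathbb E[O(1)O(3)e^{\mathrm i\omega(Y(3)-Y(1))}]=A_1(\omega)\phi(\omega),\\
A_3(\omega)&=\mathbb E[O(1)O(2)O(3)e^{\mathrm i\omega(Y(3)-Y(1))}]=A_1(\omega)B(\omega).
\end{aligned}$$

For assets $i\ne l$ and $k=0,1$, define also

$$A_{4+k}(\omega)=\mathbb E\big[O_i(1)O_l(2)O_i(k+3)O_l(k+4)\,e^{\mathrm i\omega(Y_i(k+3)-Y_i(1)+Y_l(k+4)-Y_l(2))}\big].$$

Passing from $k=0$ to $k=1$ inserts one period with no trading requirement. Since jumps are independent across assets,

$$A_5=A_4\,\mathbb Ee^{\mathrm i\omega(\Delta_i+\Delta_l)}=A_4\,\phi_i\phi_l\,e^{-\Gamma_{il}\omega^2}.$$

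Let $\mathcal A$ be the finite list of these functions over all assets and pairs. Each is $C$-Lipschitz by the moment bounds, and each is at least $p_*^4$ at zero. Hence there is $\omega_0\in(0,1]$ such that all of them have modulus between $p_*^4/2$ and $1$ on $[-\omega_0,\omega_0]$.

**Lemma 6.** *Suppose two models satisfy (A1)–(A3), and their lists $\mathcal A$ and $\tilde{\mathcal A}$ differ by at most $\eta$ on $[-L,L]$, where $L\ge1$. Then $\bar p_i$, $\sigma_{o,i}^2$ and $\Gamma_{il}$ for $i\ne l$ differ by at most $C\eta$. For each asset,*

$$|U-\tilde U|\le C\eta\ \text{ on }[-\omega_0,\omega_0],\qquad |B(\omega)-\tilde B(\omega)|\le C\eta\,e^{2M\omega^2}\ \text{ on }[-L,L].$$

*Proof.* On $[-\omega_0,\omega_0]$ we have $\phi=A_2/A_1$ and $B=A_3/A_1$. So $\phi$, $B$, $U$ and $\bar p=B(0)$ each change by at most $C\eta$ there. At $\omega_0$,

$$e^{-\sigma_o^2\omega_0^2}=\frac{A_1}{\bar pB},\qquad e^{-\Gamma_{il}\omega_0^2}=\frac{A_5}{A_4\phi_i\phi_l},$$

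and every factor is bounded away from zero. This gives the bounds for $\sigma_o^2$ and $\Gamma_{il}$. The last bound follows from $B=A_1e^{\sigma_o^2\omega^2}/\bar p$. ∎

*Remark.* Plugging sample averages at $\omega_0$ into these formulas estimates the off-diagonal entries at rate $T^{-1/2}$. Without jumps, the same holds for the diagonal. The difficulty is that with jumps, (5) pins down $\gamma$ only at high frequencies, where Lemma 6 gives no control of $U$.

### 4.2 Continuation to High Frequencies

For two members of $\Theta$, condition (A4) gives $U-\tilde U=\mathcal F\mu$ for a signed measure $\mu$ with

$$|\mu|(\mathbb R)\le2,\qquad |\mu|(\{|x|\ge x_j+M\})\le2e^{-j}\quad(j\ge1).\tag{6}$$

**Lemma 7.** *Assume (G1), (G2) and $\sum_j1/x_j=\infty$, and fix $C_0$. There are integers $r_T\asymp\Omega_T^2$, with $r_T=o(\log T)$, such that the following holds for all large $T$. If $\mu$ satisfies (6) and $|\mathcal F\mu|\le C_0T^{-1/8}$ on $[-\omega_0,\omega_0]$, then $|\mathcal F\mu(\omega)|\le3e^{-r_T}$ for $|\omega|\le c\Omega_T$.*

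The proof is in Appendix D.

### 4.3 Estimation of $\Gamma$

**Algorithm 1: Minimum distance estimator**

1. Take a grid of mesh $T^{-1/8}$ in $[-\log T,\log T]$.
2. At each grid point, estimate each function in $\mathcal A$ by averaging the variable that defines it over all available time shifts.
3. Choose a member of $\Theta$ whose largest discrepancy from these averages is within $T^{-1/8}$ of the infimum. Return its covariance $\hat\Gamma$.

Step 3 is made measurable by searching a countable set of models whose grid values are dense. The algorithm uses knowledge of the class, and we do not claim that it is fast.

**Proposition 8.** *Under (G1) and (G2), $\ \sup_\Theta\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le C\Omega_T^{-4}$ for all large $T$.*

*Proof.* If $\Omega_T$ is bounded, this follows from (A1). Assume that $\Omega_T\to\infty$.

The summands in step 2 are bounded and 4-dependent, so each average has variance at most $C/T$. By Chebyshev's inequality and a union bound, all averages are within $T^{-1/8}$ of their means with probability at least $1-CT^{-1/2}$. On this event, by the Lipschitz property, the true and fitted models satisfy the hypothesis of Lemma 6 with $\eta=CT^{-1/8}$ and $L=\log T$. The off-diagonal errors are then at most $CT^{-1/8}$.

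For a diagonal entry, put $r=r_T$ and $\omega_1=c_2\Omega_T$. Take $c_2$ small enough that Lemma 7 applies at $\omega_1$ and $M\omega_1^2\le r$. Since $r=o(\log T)$, we have $\omega_1\le L$ and

$$|\phi(\omega_1)-\tilde\phi(\omega_1)|\le3e^{-r}+CT^{-1/8}e^{2r}\le4e^{-r}.$$

By (5), both $|\phi(\omega_1)|$ and $|\tilde\phi(\omega_1)|$ are at least $(2\zeta-1)e^{-r/2}$. Their ratio therefore lies in $[1/2,2]$ for large $T$. Using (5) again,

$$|\gamma-\tilde\gamma|\le\frac2{\omega_1^2}\log\frac2{2\zeta-1}\le C\Omega_T^{-2}.$$

Off the event, the error is bounded by (A1). The result follows because $\Omega_T^2=o(\log T)$. ∎

## 5 Identification and Minimax Results

### 5.1 Identification

We use Beurling's gap theorem [15, Chapter VII.A]. Let $\mu$ be a finite complex measure with

$$\int_0^\infty\frac{\log|\mu|([x,\infty))}{1+x^2}\,dx=-\infty .$$

The theorem states that if $\mathcal F\mu$ vanishes on an interval of positive length, then $\mu=0$.

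**Theorem 9.** *For any nondecreasing positive thresholds, $\Gamma$ is identified over $\Theta$ if and only if $\sum_j1/x_j=\infty$. The same holds over $\Theta_0$.*

*Proof.* If the series converges, (G1) holds and Proposition 5 gives two members of $\Theta_0$ with different covariances and the same data law.

Suppose the series diverges and two members of $\Theta$ have the same data law. By Lemma 6 with $\eta=0$, their off-diagonal entries agree. Also, for each asset, $B=\tilde B$ everywhere and $\mathcal F\mu=U-\tilde U$ vanishes near zero. By (6),

$$\log|\mu|([x,\infty))\le\log2-\#\{j:x_j+M\le x\}.$$

Moreover,

$$\int_0^\infty\frac{\#\{j:x_j+M\le x\}}{1+x^2}\,dx\ge\frac12\sum_j\frac1{x_j+M}=\infty .$$

Beurling's theorem gives $\mu=0$. Hence $\phi=\tilde\phi$, and letting $\omega\to\infty$ in (5) gives $\gamma=\tilde\gamma$. ∎

### 5.2 Covariance Error and Portfolio Variance

The next theorem covers both performance measures used in [1]. Under (A1), absolute and relative Frobenius errors are comparable.

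**Theorem 10.** *Assume (G1) and (G2). As $T\to\infty$, with the supremum over either $\Theta$ or $\Theta_0$,*

$$\inf_{\hat\Gamma}\sup\ \mathbb E\|\hat\Gamma-\Gamma\|_F\asymp\Omega_T^{-2}.$$

*If $N\ge2$, then over data-dependent portfolios with $\mathbf 1^\top\hat w=1$,*

$$\inf_{\hat w}\sup\ \mathbb E\big[\hat w^\top\Gamma\hat w-w_\Gamma^\top\Gamma w_\Gamma\big]\asymp\Omega_T^{-4}.$$

*Proof.* The excess variance equals $(\hat w-w_\Gamma)^\top\Gamma(\hat w-w_\Gamma)\asymp|\hat w-w_\Gamma|^2$, and $\Gamma\mapsto w_\Gamma$ is Lipschitz under (A1). Proposition 8 therefore gives both upper bounds.

For the lower bounds, apply Proposition 5 with $\Gamma=I$. The two data laws have common mass at least $1-C/T$, and their covariances differ by $\tau\ge c\Omega_T^{-2}$. By the triangle inequality, the two risks of any $\hat\Gamma$ sum to at least $\tau(1-C/T)$. The optimal first weights are $1/N$ and $1/(N+(N-1)\tau)$, which differ by at least $c\tau$. The same argument gives an excess variance of at least $c\tau^2$. ∎

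Table 1 lists some cases. The first two rows follow from Theorem 9 and the others from Theorem 10. In every row only the bound on the trade curve is known.

| Bound on $1-p(x)$ for large $x$ | Order of $x_j$ | Minimax covariance error |
|---|---|---|
| $\nu/(x+\nu)$, as in (1) | $e^j$ | not identified |
| $\exp(-x^\alpha)$, $0<\alpha<1$ | $j^{1/\alpha}$ | not identified |
| $\exp(-x/\log x)$ | $j\log(j+1)$ | $(\log\log\log T)^{-2}$ |
| $\exp(-x)$, logistic tails | $j$ | $(\log\log T)^{-2}$ |
| $\exp(-x^\alpha)$, $1<\alpha<2$ | $j^{1/\alpha}$ | $(\log\log T/\log T)^{2-2/\alpha}$ |
| $\exp(-x^2/s)$, $s\ge50M$ | $\sqrt j$ | $\log\log T/\log T$ |

Table 1: Best attainable accuracy as a function of how reliably large moves are traded.

### 5.3 Assumptions that Restore Identification

Suppose, as in [1], that $O_i=1$ whenever $J_i\ne0$. Untraded moves are then purely diffusive, and the normal tail bound gives (A4) with $x_j=\sqrt{50Mj}$. Under (A1)–(A3), $\Gamma$ is therefore identified and can be estimated with error $O(\log\log T/\log T)$. Theorem 9 shows exactly how far this tail bound can be relaxed.

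A correlated asset gives a second remedy. It serves as an instrument for selection, in the sense of [18].

**Proposition 11.** *Fix $i\ne l$. Consider the models that satisfy (A1)–(A3), have $\Gamma_{il}\ne0$ and $p_i>0$ almost everywhere, and in which $O_i$ is independent of $\Delta_l$ given $\Delta_i$. Then $\Gamma_{ii}$ is identified over these models, without (A4).*

*Proof.* Let $g$ be the density of $\Delta_i$, and let $h(x)=p_i(x-D_i)g(x)$. By Lemma 6, the data law determines $h$, $\Gamma_{il}$, $\bar p_i$, $\bar p_l$ and $\sigma_{o,i}^2$. It also determines $\phi_i$ near zero, and hence $\mathbb E\Delta_i$.

Differentiating the Gaussian convolution gives Tweedie's formula, $\mathbb E[V_i\mid\Delta_i=x]=-\Gamma_{ii}g'(x)/g(x)$. It follows that

$$\mathbb E[\Delta_l\mid\Delta_i=x]=\mathbb E\Delta_l-\Gamma_{il}\,g'(x)/g(x).$$

Conditional independence and independence across periods now give

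$$\begin{aligned}
&\mathbb E\big[O_l(1)O_i(2)O_i(3)O_l(4)\,(Y_l(4)-Y_l(1))\,e^{\mathrm i\omega(Y_i(3)-Y_i(2))}\big]\\
&\qquad=\bar p_l^2\bar p_i\,e^{-\sigma_{o,i}^2\omega^2}\int e^{\mathrm i\omega x}h(x)\Big(d-\Gamma_{il}\frac{g'(x)}{g(x)}\Big)dx,
\end{aligned}$$

where $d=\mathbb E\Delta_l+\mathbb E[\Delta_l\mid O_i=1]+\mathbb E[\Delta_l\mid O_l=1]$. The left side is observable and $h>0$ almost everywhere. So $g'/g$ is determined up to an additive constant.

Any two candidates thus satisfy $\tilde g(x)\propto e^{\vartheta x}g(x)$ for some $\vartheta$. A nonzero exponential tilt changes the mean, so $\vartheta=0$. Hence $g$ is determined, and (5) gives $\Gamma_{ii}$. ∎

## 6 Conclusion

In the i.i.d. model studied here, with the jump law and the trading rule unknown, the series $\sum_j1/x_j$ decides what can be learned about the diffusion covariance. If it converges, no penalty, initialization or sampler is consistent over the whole class. If it diverges and (G1) and (G2) hold, its partial sums give the optimal rates for covariance error and portfolio variance. A method that is valid for general jump laws therefore needs an assumption on trading, such as the convention in [1].

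We have not determined sharp constants, the dependence on $N$, or the optimal rates under the two assumptions of Section 5.3. A practical estimator attaining the rates in Table 1 also remains to be found.

**APPENDIX**

Throughout, $k$ is a real even Schwartz function of bandwidth $1$ with $\mathcal Fk=1$ on $[-1/2,1/2]$. We write $k_a(x)=ak(ax)$ and $\operatorname{sinc}x=\sin x/x$. We use two classical inequalities. Bernstein's inequality gives $\|b^{(n)}\|_1\le a^n\|b\|_1$ for $b$ of bandwidth $a$. Chebyshev's growth inequality gives, for polynomials of degree at most $n$,

$$|P(x)|\le(2|x|/R)^n\sup_{[-R,R]}|P|\qquad(|x|\ge R).\tag{7}$$

## A Proof of Theorem 2

Constants here may depend on the quantities in the theorem, but not on $a$ or $\tau$.

For some $\beta>1$ we have $q\asymp\langle x\rangle^{-\beta}$ and $|q^{(m)}|\le C_m\langle x\rangle^{-\beta-m}$ for all $m$. The density $f_0=\varphi_{\gamma_0}*(\zeta\delta_0+(1-\zeta)q)$ has the same properties, by the inequality

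$$\langle x-y\rangle^{-s}\le C_s\langle x\rangle^{-s}\langle y\rangle^{s}\qquad(s\ge0).\tag{8}$$

Smooth rule (1) by setting $p^\circ(x)=p_{\rm HX}\big(\sqrt{x^2+\nu^2\eta^2/4}\big)$. Then $|p^\circ-p_{\rm HX}|\le\eta/2$ and $|(p^\circ)^{(m)}|\le C_m\langle x\rangle^{-m}$. Also

$$p^\circ\ge c,\qquad 1-p^\circ\ge c\langle x\rangle^{-1},\qquad (p^\circ)'(x)\ge cx\langle x\rangle^{-3}\quad(x\ge0).\tag{9}$$

Put $h=p^\circ f_0$ and $b=k_a*h$ with $a\ge1$, so that $b$ has bandwidth $a$. Since $\int k=1$ and $k$ is even,

$$b(x)-h(x)=\int k(y)\big[h(x-y/a)-h(x)+h'(x)y/a\big]dy .$$

Taylor's formula and (8) give

$$|(b-h)^{(m)}(x)|\le Ca^{-2}\langle x\rangle^{-\beta-2-m}\qquad(m=0,1,2).\tag{10}$$

Take $G=k_{2a}''$, so that $G*b=b''$. Define $q_0=q$ and

$$q_\tau=\varphi_\tau*q+\frac{\zeta}{2(1-\zeta)}\int_0^\tau\varphi_s*G\,ds,\qquad f_\tau=\varphi_{\gamma_0-\tau}*(\zeta\delta_0+(1-\zeta)q_\tau).$$

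This is (2) with $z=\zeta$, $S=(1-\zeta)q$ and $\gamma=\gamma_0-\tau$. By (3), $(f_\tau-f_0)*b=0$.

For fixed $a$, (3) also shows that $f_\tau-f_0\to0$ in every Schwartz seminorm as $\tau\to0$. Since $\varphi_\tau*q-q=\frac12\int_0^\tau\varphi_s*q''\,ds$, inequality (8) shows that $q_\tau/q\to1$ uniformly. In particular, $q_\tau$ is a probability density for small $\tau$.

Set $p_\tau=b/f_\tau$. The difference

$$v=p_\tau-p^\circ=\frac{(b-h)+p^\circ(f_0-f_\tau)}{f_\tau}$$

is smooth and even. Given $\varepsilon>0$, choose first $a$ large and then $\tau_0$ small. By (10), we get $|v^{(m)}|\le\varepsilon\langle x\rangle^{-2-m}$ for $m\le2$ and $\tau\le\tau_0$. Since $v'(0)=0$, this implies $|v'(x)|\le C\varepsilon x\langle x\rangle^{-3}$ for $x\ge0$.

For small $\varepsilon$, comparison with (9) shows that $0<p_\tau<1$ and proves statements 1 and 2. All the models have traded part $b$, so Lemma 1 gives statement 3. ∎

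## B Proof of Lemma 3

Put $R=n/(4\lambda)$, with $R=\infty$ if $n=\infty$. For $j\le n$ let $z_j=\min(y_j/2,R)$. Then $\sum_{j\le n}1/z_j\le6\lambda$. The function

$$m(x)=\prod_{j\le n}\operatorname{sinc}(e^3x/z_j)$$

is the characteristic function of a sum $Z$ of independent centered uniform variables, with $|Z|\le6e^3\lambda$. Let

$$A=4(a+6e^3\lambda),\qquad g_0=k_A''+(\mathbb EZ^2)\,k_A,\qquad g=m\,g_0.$$

Then $\|g_0\|_1\le CA^2$. For $|\omega|\le A/4$ we have $|\omega+Z|\le A/2$, so

$$\mathcal Fg(\omega)=\mathbb E\,\mathcal Fg_0(\omega+Z)=\mathbb EZ^2-\mathbb E(\omega+Z)^2=-\omega^2 .\tag{11}$$

Each factor of $m$ with $z_j\le|x|$ has modulus at most $e^{-3}$. If $n<\infty$, then $y_n\ge n/\lambda=4R$, so only indices $j<n$ contribute to $\ell(2x)$ when $|x|\le R$. For finite or infinite $n$, it follows that $|m(x)|\le e^{-3\ell(2x)}$ for $|x|\le R$. Hence

$$\|g\,1_{[-R,R]}\|_\ell\le CA^2 .$$

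If $n=\infty$, take $G=g$. Then (11) gives $G(\mathbb R)=0$ and $G*b=b''$.

Now let $n<\infty$. We truncate $g$ and repair its moments. The function $g$ has moments of all orders, and (11) gives $\int Pg=P''(0)$ for every polynomial $P$. For $|x|\ge R$ we have $|m(x)|\le(e^{-3}R/|x|)^n$. By (7), for $\deg P<n$,

$$\Big|\int_{|x|>R}Pg\Big|\le CA^2(2e^{-3})^n\sup_{[-R,R]}|P|\le CA^2e^{-2n}\sup_{[-R,R]}|P| .$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\rho$ on $[-R,R]$ of total variation at most $CA^2e^{-2n}$.

Set $G=g\,1_{[-R,R]}+\rho$. Since $\ell(2x)<n$ on $[-R,R]$, we have $\|G\|_\ell\le CA^2$. Also $\int P\,dG=P''(0)$ for $\deg P<n$, and in particular $G(\mathbb R)=0$.

Finally, expand $b(x-y)$ in $y$ to degree $n-1$ and integrate against $dG(y)$. The polynomial part gives $b''(x)$. The remainder has $L^1(dx)$ norm at most $|y|^n\|b^{(n)}\|_1/n!$. Bernstein's inequality then gives

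$$\|G*b-b''\|_1\le\|G\|_\ell\frac{(aR)^n}{n!}\|b\|_1\le\|G\|_\ell\Big(\frac{ea}{4\lambda}\Big)^n\|b\|_1 .$$

Since $e<4$, this proves the lemma. ∎

## C Proof of Lemma 4

Normalize $\operatorname{sinc}^4(\cdot/4)*\langle\cdot\rangle^{-4}$ to a probability density $\kappa$. It has bandwidth $1$, and $\kappa\asymp\langle x\rangle^{-4}$. Let $\kappa_a(x)=a\kappa(ax)$, and let $\kappa_a^{\rm in}$ and $\kappa_a^{\rm out}$ be its restrictions to $|x|\le1$ and $|x|>1$. For a small $\varepsilon>0$, put

$$S=\varepsilon\kappa+z\kappa_a^{\rm out}+\varepsilon^2\varphi_1+\tau|G|,\qquad \pi^+=z\delta_0+S,\qquad \psi=z\kappa_a+\varepsilon\kappa .$$

Here $z$ is chosen so that $\pi^+$ has mass one. Define $\pi^-$ by (2). In this proof, $c$ and $C$ do not depend on $\varepsilon,a,\tau,G$ or $\gamma$.

*Choice of $a$ and $c_0$.* Write $s=\gamma+\tau$, where $\tau\le1$. The mean value theorem gives $|\varphi_s(x-y)-\varphi_s(x)|\le C|y|\varphi_{s+1}(x)$ for $|y|\le1$. It also gives $|\varphi_\gamma-\varphi_s|\le C\tau\varphi_{s+1}$. Given $\varepsilon$, we can therefore choose $a$ large and $c_0\le\varepsilon^2$ small so that

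$$|\varphi_s*(\delta_0-\kappa_a^{\rm in})|\le\tfrac12\varepsilon^2\varphi_{s+1},\qquad |\varphi_\gamma-\varphi_s|\le\tfrac12\varepsilon^2\varphi_{s+1},\qquad \int\langle x\rangle^2\kappa_a^{\rm out}\le\varepsilon .\tag{12}$$

*The jump laws.* For $t\le\tau$ we have $\varphi_t\le\sqrt{\tau/t}\,\varphi_\tau$. Hence

$$\Big|\frac12\int_0^\tau\varphi_t*G\,dt\Big|\le\tau\,\varphi_\tau*|G| .\tag{13}$$

For small $\varepsilon$ we have $0<z\le1$, so (13) gives $z\delta_0\le\pi^-\le z\delta_0+2\varphi_\tau*S$. Thus $\pi^-$ is a probability law.

Since $y_j\le j^2$, we have $\ell(x)\ge|x|^{1/2}-1$, and so $\langle x\rangle^4\le Ce^{\ell(x)}$. Together with (12) and $\tau\|G\|_\ell\le\varepsilon^2$, this gives $\int\langle x\rangle^2dS\le C\varepsilon$. Both laws therefore satisfy (A2) when $\varepsilon$ is small.

*The untraded parts.* Direct substitution gives

$$f^+-b=z\,\varphi_s*(\delta_0-\kappa_a^{\rm in})+\varepsilon^2\varphi_{s+1}+\tau\,\varphi_s*|G| .$$

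By (3), (12) and (13),

$$|f^--f^+|\le\tfrac12\varepsilon^2\varphi_{s+1}+\tau\,\varphi_s*|G| .$$

Combining these with the first bound in (12),

$$0\le f^\pm-b\le2\varepsilon^2\varphi_{s+1}+2\tau\,\varphi_s*|G| .\tag{14}$$

Condition (G1) gives $\ell(x)\le x^2/(50M)+C$. Since $8/50<1/6$, it follows that $\varphi_t(x)\le Ce^{-2\ell(2x)}$ for $t\in[1/M,3M]$. This range contains $s$ and $s+1$. Also $\ell(x)\le\ell(2y)+\ell(2(x-y))$, because $\ell$ is nonnegative and nondecreasing in $|x|$. Therefore $\varphi_s*|G|\le C\|G\|_\ell\,e^{-2\ell}$, and the right side of (14) is at most $C\varepsilon^2e^{-2\ell}$.

On the other hand,

$$b\ge\varepsilon\,\varphi_s*\kappa\ge c\varepsilon\langle x\rangle^{-4}\ge c\varepsilon e^{-\ell}.$$

Thus $0\le f^\pm-b\le C\varepsilon e^{-\ell}b$. Taking $\varepsilon$ small gives (4). ∎

## D Proof of Lemma 7

Write $F=\mathcal F\mu$ and $\Omega=\Omega_T$.

*Step 1: a local continuation bound.* By (G2), for all $j,r\ge1$,

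$$x_j\le Kx_r\max(1,j/r)^{\log_2K}\le Cx_re^{j/(2r)}.$$

Together with (6), this gives

$$\sup|F^{(r)}|\le\int|x|^r\,d|\mu|\le2\sum_{j\ge0}(x_{j+1}+M)^re^{-j}\le(Cx_r)^r .$$

Fix a center $\omega_*$, and let $\|\cdot\|_h$ be the supremum norm on $[\omega_*-h,\omega_*+h]$. The Taylor polynomial $P$ of $F$ at $\omega_*$, of degree $r-1$, satisfies $\|F-P\|_h\le(C_1x_rh/r)^r$ for every $h>0$. Applying (7) to $P$, for $0<s\le h$,

$$\|F\|_h\le(2h/s)^r\|F\|_s+2(2C_1x_rh/r)^r .$$

Put $s_r=r/(4eC_1x_r)$ and take $h=2s_r$. Then

$$\|F\|_{2s_r}\le(4s_r/s)^r\|F\|_s+2e^{-r}\qquad(0<s\le2s_r).\tag{15}$$

*Step 2: leaving the initial interval.* Let $1\le r\le n_T/32$. Since $r/x_r\le\Lambda(r)\le\Omega$, we have $s_r\le C\Omega$. For large $T$,

$$e^r\max(1,4s_r/\omega_0)^r\le\Omega^{2r}\le T^{1/16},$$

where the last inequality uses $\Omega^{n_T}\le T$. If $2s_r\ge\omega_0$, apply (15) with $\omega_*=0$ and $s=\omega_0$. Otherwise use the hypothesis directly. In both cases,

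$$|F|\le3e^{-r}\quad\text{on }[-2s_r,2s_r].\tag{16}$$

*Step 3: adding the scales.* For $r$ a power of $4$, let $a_r$ be the sum of $s_{r'}$ over the powers $r'$ of $4$ with $r\le r'\le n_T/32$. We claim that, for each such $r\le n_T/32$,

$$|F|\le3e^{-r}\quad\text{on }[-a_r,a_r].\tag{17}$$

We use downward induction and the identity $a_r=a_{4r}+s_r$. If $a_{4r}\le s_r$, then (16) gives the claim. This covers the largest $r$, for which $a_{4r}=0$.

Otherwise apply (15) with $s=s_r$ and $\omega_*=\pm(a_{4r}-s_r)$. The smaller interval lies in $[-a_{4r},a_{4r}]$, where $|F|\le3e^{-4r}$. The larger interval reaches $\pm a_r$, and on it

$$|F|\le3\cdot4^re^{-4r}+2e^{-r}\le3e^{-r}.$$

This proves (17).

*Step 4: choice of $r$.* Since $1/x_j$ is nonincreasing, for large $T$ we have

$$\sum_{j\le n_T/32}\frac1{x_j}\ge\frac\Omega{100},\qquad a_r\ge c\sum_{r\le j\le n_T/32}\frac1{x_j}.$$

By (G1), $\sum_{j\le r}1/x_j\le C_2\sqrt r$. Let $r_T$ be the largest power of $4$ with $C_2\sqrt{r_T}\le\Omega/200$, so that $r_T\asymp\Omega^2$. Comparing the sums gives $r_T\le n_T/32$ and $a_{r_T}\ge c\Omega$. Finally, $r_T\le n_T\le\log T/\log\Omega=o(\log T)$. The lemma now follows from (17). ∎
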